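\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Boxes}{\mathcal{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disp}{disp}

\title{Expected dispersion without covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n\ge d$ independent, uniformly distributed points in $[0,1]^d$.
We give a short, self-contained proof that the expected volume of the largest
empty axis-parallel box lies between $\max\{\log n,d\}/(2n)$ and
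$(2d/n)\log(\e n/d)$. This is the theorem of Hinrichs, Krieg, Kunsch and
Rudolf, with better constants. The upper bound comes from one explicit
integral over all boxes and needs no cover, net or VC theory.
\end{abstract}

\section{Introduction and main result}

Let $\Boxes$ be the family of boxes $B=\prod_{k=1}^d(a_k,b_k)$ with
$0\le a_k<b_k\le1$, and write $|B|$ for the volume. A box is \emph{empty} with
respect to $x_1,\dots,x_n\in[0,1]^d$ if it contains none of these points, and
their \emph{dispersion} is
\[
  \disp(x_1,\dots,x_n):=\sup\{|B| : B\in\Boxes \text{ is empty}\}.
\]
Admitting boxes that are not open does not change the supremum. Neither does
restricting to rational endpoints, so the dispersion is measurable.
Throughout, $X_1,X_2,\dots$ are independent and uniformly distributed in
$[0,1]^d$, and we are interested in the mean of
\[
  D_n:=\disp(X_1,\dots,X_n).
\]

Hinrichs, Krieg, Kunsch and Rudolf \cite[Theorem~1.1]{HKKR} proved that, for
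$n>d$,
\begin{equation}\label{eq:HKKR}
  \max\Big\{\frac{\log n}{9n},\frac{d}{2\e n}\Big\}
  \le \E D_n\le \frac{9d}{n}\log\Big(\frac{\e n}{d}\Big).
\end{equation}
Their upper bound follows Rudolf \cite{Ru} in taking a union bound over a
finite $\delta$-cover of $\Boxes$, whose size is controlled by a theorem of
Gnewuch \cite{Gn}. Litvak \cite{Li} and Litvak and Livshyts \cite{LL} later
obtained sharper estimates from smaller families of test boxes. Another route
is the $\eps$-net theorem for classes of finite VC dimension \cite{BEHW,HW}.
Each of these arguments reduces the problem to finitely many sets and then has
to count them, see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Number of points & Main tool\\
\midrule
\cite{BEHW} & $d\,\eps^{-1}\log(1/\eps)$
  & VC theory\\
\cite{Ru,HKKR} & $d\,\eps^{-1}\log(1/\eps)$
  & $\delta$-covers from \cite{Gn}\\
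\cite{Li} & $\eps^{-1}\big(\log(d)\log(1/\eps)+d\log\log(8/\eps)\big)$
  & grids on several scales\\
\cite{LL} & $\eps^{-1}\big(\log(1/\eps)+d\log\log(8/\eps)\big)$
  & coverings of a simplex\\
\bottomrule
\end{tabular}
\caption{Numbers of uniform random points that suffice for dispersion at most
$\eps\le1/2$ with probability at least $1/2$, for $d\ge2$ and up to absolute
constants.}
\label{tab}
\end{table}

The first lower bound in \eqref{eq:HKKR} is derived in \cite{HKKR} from the
mean and variance of the coupon collector's time. The second combines a
pigeonhole reduction to $d$ points with a construction for that case.
Recently, Wengiel \cite[Proposition~4.1]{We} showed by a short direct argument
that $\P(D_n\le\eps)\le4n\eps/d$ for $d\ge2$ and $\eps\le1/2$, even if the
uniform points are dependent.

The purpose of this note is a simpler proof of \eqref{eq:HKKR}. It also
improves all three constants.

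\begin{thm}\label{thm:main}
For all integers $n\ge d\ge1$,
\[
  \max\Big\{\frac{\log n}{2n},\frac{d}{2n}\Big\}
  \le \E D_n\le \frac{2d}{n}\log\Big(\frac{\e n}{d}\Big).
\]
\end{thm}

For the inverse function $N(\eps,d):=\min\{n\in\N:\E D_n\le\eps\}$ this has
the following consequence.

\begin{cor}\label{cor:main}
For $d\in\N$ and $0<\eps\le1/2$,
\[
  \max\Big\{\frac1{2\eps}\log\Big(\frac1{2\eps}\Big),\frac d{2\eps}\Big\}
  \le N(\eps,d)\le
  \Big\lceil\frac{4d}{\eps}\log\Big(\frac4\eps\Big)\Big\rceil .
\]
\end{cor}

The main simplification is in the upper bound. Every box inside an empty box is
empty, so the largest empty box is controlled by an integral over all empty
boxes. The expectation of this integral involves only the probability that one
fixed box is empty, and nothing has to be approximated or counted. For the
first lower bound we use the classical formula for the longest gap between
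random points on a line. For the second we cut the cube down greedily as the
points arrive, and observe that the reciprocal volume has constant drift.

Section~\ref{sec:proof} contains these three arguments, none of which relies on
a cited result. In Section~\ref{sec:notes} we show that the same integral gives
bounds of the sharper orders found in \cite{LL}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The upper bound}

Let $\mathrm{d}B$ denote Lebesgue measure on the $2d$ endpoints of a box
$B\in\Boxes$. For every $A\in\Boxes$ and every real $s\ge2$,
\begin{equation}\label{eq:identity}
  \int_{B\subseteq A}|B|^{s-2}\dd B=\frac{|A|^s}{(s(s-1))^d}.
\end{equation}
Indeed, the integral is a product over the coordinates, and a side of $A$ of
length $\ell$ contributes
$\int_0^\ell(\ell-u)u^{s-2}\dd u=\ell^s/(s(s-1))$.
We use this identity twice, for an empty box and for the whole cube.

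\begin{lem}\label{lem:moment}
For $n,d\in\N$ and real numbers $s\ge m\ge2$,
\[
  \E(D_n^s)\le\Big(\frac{2s}{m}\Big)^{2d}\Big(\frac{s}{\e n}\Big)^{s-m}.
\]
\end{lem}

\begin{proof}
If $A$ is empty, then so is every $B\subseteq A$. Taking the supremum over all
empty $A$ in \eqref{eq:identity} therefore gives
\begin{equation}\label{eq:key}
  D_n^s\le s^{2d}\int_{B\text{ empty}}|B|^{s-2}\dd B .
\end{equation}
A fixed box $B$ is empty with probability $(1-|B|)^n\le\e^{-n|B|}$. On
$[0,\infty)$, the function $v\mapsto v^{s-m}\e^{-nv}$ is maximal at
$v=(s-m)/n$, so it is bounded by $(s/(\e n))^{s-m}$. By Fubini's theorem,
\[
  \E(D_n^s)\le s^{2d}\int_{\Boxes}|B|^{s-2}\e^{-n|B|}\dd B
  \le s^{2d}\Big(\frac{s}{\e n}\Big)^{s-m}\int_{\Boxes}|B|^{m-2}\dd B .
\]
By \eqref{eq:identity}, the last integral equals
$(m(m-1))^{-d}\le(2/m)^{2d}$.
\end{proof}

For $n\ge d$ choose $m=2d$ and $s=2d\log(\e n/d)\ge m$. Jensen's inequality
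and the lemma give
\[
  (\E D_n)^s
  \le\Big(\frac sd\Big)^{2d}\Big(\frac{s}{\e n}\Big)^{s-2d}
  =\Big(\frac{\e n}{d}\Big)^{2d}\e^{-s}\Big(\frac sn\Big)^s
  =\Big(\frac sn\Big)^s .
\]
Thus $\E D_n\le s/n$, which is the upper bound of Theorem~\ref{thm:main}.

To obtain the upper bound of Corollary~\ref{cor:main}, suppose that
$x:=n/d\ge(4/\eps)\log(4/\eps)$. Then $n\ge d$, and $\log(\e y)\le y$ with
$y=\eps x/4$ yields $\log(\e x)\le\log(4/\eps)+\eps x/4\le\eps x/2$. Hence
$\E D_n\le2\log(\e x)/x\le\eps$.

\begin{rem}
For integer $s$, the function $(s(s-1))^d|B|^{s-2}$ is the density of the
bounding box of $s$ further uniform points. So \eqref{eq:key} reflects the fact
that if these points all fall into one empty box, then their bounding box is
empty. In this sense the argument is related to the double sampling of Vapnik
and Chervonenkis used in \cite{BEHW,HW}. The identity \eqref{eq:identity} takes
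the place of both the symmetrization and the bound on the growth function.
\end{rem}

\subsection{The lower bound}

We treat the two terms of the maximum separately, each by exhibiting one empty
box.

\subsubsection{The bound that is independent of the dimension}

The mean length of the longest piece of a randomly broken stick is classical,
see \cite{Ho}. We include a folklore proof, which identifies it as a coordinate
of the centroid of a simplex, compare \cite{BB}. The longest gap also appears in
a remark in \cite{HKKR}, where it is used for an asymptotic statement.

\begin{lem}\label{lem:gap}
For $n,d\in\N$,
\[
  \E D_n\ge\frac1{n+1}\sum_{k=1}^{n+1}\frac1k .
\]
\end{lem}

\begin{proof}
The first coordinates of $X_1,\dots,X_n$ cut $[0,1]$ into $n+1$ gaps. Each open
gap times $(0,1)^{d-1}$ is empty, so $D_n$ is at least the length of the longest
gap. The sorted first coordinates are uniformly distributed on
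$\{0\le u_1\le\dots\le u_n\le1\}$. By an affine change of variables, the vector
of gap lengths is uniform on $\{g\in[0,1]^{n+1}:\sum_kg_k=1\}$. By symmetry, its
decreasing rearrangement is uniform on
\[
  \Delta:=\Big\{g\in\R^{n+1}: g_1\ge\dots\ge g_{n+1}\ge0,\ \sum_k g_k=1\Big\}.
\]
This is the simplex with vertices $v_k=(1/k,\dots,1/k,0,\dots,0)$,
$1\le k\le n+1$, since $g=\sum_k k(g_k-g_{k+1})v_k$ with $g_{n+2}:=0$. The
centroid of a simplex is the average of its vertices, so $g_1$ has mean
$\frac1{n+1}\sum_k\frac1k$.
\end{proof}

The sum exceeds $\log n$, and $n+1\le2n$. Hence $\E D_n\ge(\log n)/(2n)$.

\subsubsection{The bound that is linear in the dimension}

A box of volume $V$ is hit by the next point with probability $V$, and cutting
that point off increases $1/V$ by an amount proportional to $1/V$. These two
factors cancel.

\begin{lem}\label{lem:greedy}
For $n,d\in\N$,
\[
  \E D_n\ge\frac{d+1}{n+d+1}.
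\]
\end{lem}

\begin{proof}
Start with $B_0=(0,1)^d$. If $X_i\notin B_{i-1}$, put $B_i=B_{i-1}$. Otherwise
each of the $d$ axis-parallel hyperplanes through $X_i$ splits $B_{i-1}$ into
two open boxes, and $B_i$ is the largest of these $2d$ boxes, with ties broken
by a fixed rule. Then $B_n$ is empty. Write $V_i=|B_i|\ge2^{-i}$.

Given $X_1,\dots,X_{i-1}$, a cut occurs at step $i$ with probability $V_{i-1}$.
In that case $X_i$ is uniform in $B_{i-1}$, so $V_i/V_{i-1}$ is distributed as
$W:=\max_{k\le d}\max\{U_k,1-U_k\}$, where $U$ is uniform in $[0,1]^d$. Since
$W\ge1/2$ and $\P(W\le w)=(2w-1)^d$ for $1/2\le w\le1$, we get
\[
  \E\Big(\frac1{V_i}-\frac1{V_{i-1}}\Big)
  =\E\Big(\frac1W-1\Big)
  \le2\E(1-W)=2\int_{1/2}^1(2w-1)^d\dd w=\frac1{d+1}.
\]
Summing over $i$ gives $\E(1/V_n)\le1+n/(d+1)$. The claim follows because
$\E D_n\ge\E V_n\ge1/\E(1/V_n)$ by Jensen's inequality.
\end{proof}

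In particular $\E D_n\ge d/(n+d)$, which is at least $d/(2n)$ for $n\ge d$.
This completes the proof of Theorem~\ref{thm:main}.

For the lower bound of Corollary~\ref{cor:main}, suppose that
$\E D_n\le\eps\le1/2$. From $d/(n+d)\le\eps$ we get $n\ge d/(2\eps)$.
Lemma~\ref{lem:gap} then gives
$n\ge\frac1{2\eps}\log n\ge\frac1{2\eps}\log\frac1{2\eps}$.

\begin{rem}
Wengiel's argument \cite[Proposition~4.1]{We} fixes a thin slab and excludes
each point in it by shortening one of the other sides. It is about as short as
the proof of Lemma~\ref{lem:greedy}. For $n\ge d\ge2$, the stated tail bound
integrates to $\E D_n\ge d/(8n)$, and taking expectations directly in that
construction gives $d/(4n)$. The greedy cuts need no choice of a slab and give a
better constant, but they do use independence.
\end{rem}

\section{Notes and remarks}\label{sec:notes}

Litvak and Livshyts \cite[Theorem~1.2]{LL} showed that, for $d\ge2$ and
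$n\ge4d$, with high probability $D_n$ is at most a constant multiple of
$(\log n+d\log\log(n/d))/n$. A bound of this order is already contained in
Lemma~\ref{lem:moment}. For $n\ge d$ put
\[
  L=\log(\e n/d),\qquad s=2\max\{L,\,d\log(2L)\},\qquad m=s/L .
\]
Then $s\ge m\ge2$ and $s\ge d$, so
\[
  \big(\E(D_n^s)\big)^{1/s}
  \le(2L)^{2d/s}\Big(\frac{\e n}{s}\Big)^{1/L}\frac{s}{\e n}
  \le\e\cdot\e\cdot\frac{s}{\e n}.
\]
Consequently,
\[
  \E D_n\le\frac{2\e}{n}
  \max\Big\{\log\frac{\e n}{d},\ d\log\Big(2\log\frac{\e n}{d}\Big)\Big\}
  \qquad(n\ge d),
\]
and Markov's inequality gives $\P(D_n\ge\e^2s/n)\le\e^{-s}$.

The method also applies to the dispersion $\widetilde D_n$ on the torus, where
boxes are products of open arcs. Describe each arc by its starting point in
$[0,1)$ and its length in $(0,1]$. Then \eqref{eq:identity} and \eqref{eq:key}
remain valid, and the family of all boxes has measure one. For $s\ge2$, the
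proof of Lemma~\ref{lem:moment} with $m=2$ yields
\[
  \E(\widetilde D_n^{\,s})\le s^{2d}\Big(\frac s{\e n}\Big)^{s-2}
  \le(\e n)^2(2d)^{2d}\,\e^{-s/2}\Big(\frac sn\Big)^s,
\]
where we used $s^{2d}\e^{-s/2}\le(4d/\e)^{2d}\le(2d)^{2d}$. Choosing
$s=4\log(\e n)+4d\log(2d)$, we obtain for all $n,d\in\N$
\[
  \E\widetilde D_n\le\frac4n\big(\log(\e n)+d\log(2d)\big),
\]
which is the order of the bound in \cite[Theorem~1.3]{LL}.

\end{document}
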